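\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\train}{\cD_{\mathrm{train}}}
\newcommand{\hth}{\hat{\theta}}

\title{Membership Inference Privacy from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A model trained on sensitive records should not reveal which records were used. Izzo, Yoon, Arik and Zou formalized this requirement as membership inference privacy (MIP). Their main theorem states that MIP can be enforced with noise calibrated to a central moment of an algorithm's output, instead of its worst-case sensitivity, and their argument is a lengthy analysis of a posterior likelihood ratio. In this work, we prove the theorem in a few lines from the triangle inequality and Jensen's inequality. The proof is self-contained and covers every norm, dimension and moment order $M>0$, as well as randomized algorithms and attackers. It also gives a stronger result: for $M\geq1$, the noise multiplier that limits an attacker's advantage to $\eta$ drops from $(7.5/\eta)^{1+2/M}$ to $1/\eta$. A variation of the argument identifies the best possible multiplier.
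\end{abstract}

\section{Introduction}
One of the most basic ways in which a machine learning model can leak information is by disclosing that a particular person belongs to its training set \citep{shokri2017}. Differential privacy (DP) prevents this by adding noise proportional to the largest effect that one record can have on the output \citep{dwork2006}. This largest effect may be far greater than the output's typical fluctuation.

\citet{izzo2022} proposed membership inference privacy (MIP) as a weaker guarantee for which the typical fluctuation is what matters. Suppose that an algorithm is run on a random half of a dataset, and that its output $\theta\in\R^d$ satisfies $\E\|\theta-\E\theta\|^M\leq\sigma^M$ in some norm. Their main theorem (Section~4 of their paper) says that after adding noise with density proportional to $\exp(-\|x\|/(c\sigma))$, where $c=(7.5/\eta)^{1+2/M}$, no attacker can guess a record's membership with probability above $1/2+\eta$.

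In this paper, we give a short proof of this theorem. We fix an arbitrary attacker and ask what would happen if the noise were added to $\E\theta$ instead of $\theta$. Such a release is independent of the training set, so the attacker would be wrong half of the time. By the triangle inequality, moving the center of the noise back to $\theta$ multiplies its density everywhere by at least $\exp(-\|\theta-\E\theta\|/(c\sigma))$. This factor is close to $1$ on average, so the attacker is still wrong almost half of the time. \textit{Our contributions} are the following:
\begin{itemize}
    \item We prove the theorem of \citet{izzo2022} at full strength, with no auxiliary lemmas (Theorem~\ref{thm: main}). The same proof permits less noise and any training set size.
    \item As a supplement, we determine the optimal value of $c$ for $M\geq1$ (Proposition~\ref{thm: sharp}) and give a corrected form of their non-isotropic mechanism (Corollary~\ref{thm: non iso}).
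\end{itemize}

\section{Related Work}

\paragraph{The Original Argument}
The only earlier proof of the theorem that we know of is that of \citet{izzo2022}. They first characterize the optimal attacker, which reduces the problem to bounding a ratio of two mixture densities. They bound this ratio on a large ball by treating two ranges of the noisy output separately, splitting one mixture into three parts, and applying Chebyshev's inequality. They then use a tail bound for the noise to control the complement of the ball, and optimize two exponents. Our proof needs none of these steps. Avoiding the tail bound matters for more than brevity: the bound they use does not depend on $d$, whereas the norm of the noise has a Gamma distribution with mean $dc\sigma$, so that step does not hold as written. All of our comparisons are with the November 2022 preprint; we have not checked the proofs in the 2024 journal version.

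\paragraph{Noise Addition for Privacy}
The ingredients of our proof are known. Inequality~\eqref{eq: shift} below is the usual calculation behind the Laplace mechanism \citep{dwork2006} and the $K$-norm mechanism \citep{hardt2010}, and it is the defining property of metric privacy \citep{chatzikokolakis2013}. Comparing a release with a data-independent reference is also a standard device. In particular, it underlies PAC privacy \citep[Theorem~1]{xiao2023}, where the comparison is made in an $f$-divergence and is used, through mutual information, to calibrate Gaussian noise to the output's covariance. Our observation is that these two ideas, applied directly to the attacker's error probability, already give the whole theorem.

\paragraph{Coupling Bounds}
Several related results are proved by coupling the two distributions that an attacker must distinguish. \citet[Theorems~3.2 and~3.3]{chen2023} discard a low-probability part of a coupling to show that Laplace noise protects queries which concentrate in $\ell_1$. \citet[Proposition~7]{polyanskiy2014} and \citet[Section~4]{mariucci2017} bound the total variation between smoothed distributions in terms of the Wasserstein distance, and \citet{acharya2018} and \citet{canonne2019} use couplings to prove lower bounds for private testing. These methods could be adapted to MIP, but our main proof needs no coupling, conditional distribution or divergence. The proof of Proposition~\ref{thm: sharp} does borrow the coupling idea.

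\section{Membership Inference Privacy}
This section recalls the setting of \citet{izzo2022}. We use their definition but none of their results.

\subsection{Notation}
Fix a dataset $\cD$ of $n$ records, and draw $\train$ uniformly from its subsets of size $k$. A possibly randomized algorithm $\cA$ produces $\theta=\cA(\train)\in\R^d$. For a target record $\bx^*\in\cD$, the label $y^*$ equals $1$ if $\bx^*\in\train$ and $0$ otherwise. An attacker is a measurable, possibly randomized rule $\cI$ which receives $\bx^*$ and a released value and returns a guess in $\{0,1\}$. The pair $(\train,\theta)$, the added noise, and the attacker's internal randomness are mutually independent.

\subsection{Definition}
\begin{defn}[\citealp{izzo2022}] \label{def: mip}
A release $\hth$ is $\eta$-MIP if every target $\bx^*\in\cD$ and every attacker $\cI$ satisfy
\[
\P(\cI(\bx^*,\hth)=y^*)\leq\max\left\{\frac kn,1-\frac kn\right\}+\eta .
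\]
\end{defn}
The original theorem concerns $k=n/2$, where the right-hand side is $1/2+\eta$. The condition holds trivially when $\eta\geq1/2$, so we take $0<\eta<1/2$ throughout.

\section{Guaranteeing MIP via the Triangle Inequality}
We now state the main theorem and prove it in full. For $k=n/2$, its last sentence is the theorem of \citet{izzo2022}.

\begin{thm} \label{thm: main}
Fix a norm $\|\cdot\|$ on $\R^d$ and numbers $M,\sigma,c>0$, and suppose that $\E\|\theta-\E\theta\|^M\leq\sigma^M$. Release $\hth=\theta+X$, where $X$ has density $p(x)\propto\exp(-\|x\|/(c\sigma))$. Then, with $m=\min\{M,1\}$, every target $\bx^*$ and every attacker $\cI$ satisfy
\begin{equation} \label{eq: main}
\P(\cI(\bx^*,\hth)=y^*)\leq\max\left\{\frac kn,1-\frac kn\right\}+c^{-m}.
\end{equation}
In particular, $\hth$ is $\eta$-MIP when $c=(7.5/\eta)^{1+2/M}$.
\end{thm}

\begin{proof}
For fixed $a\in\R^d$ and $y\in\{0,1\}$, let $\ell(a,y)=\P(\cI(\bx^*,a+X)\neq y)$. By the triangle inequality, $p(z-a)\geq e^{-\|a-b\|/(c\sigma)}p(z-b)$ for all $a,b,z\in\R^d$. Multiplying by $\P(\cI(\bx^*,z)\neq y)$ and integrating over $z$ gives
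\begin{equation} \label{eq: shift}
\ell(a,y)\geq e^{-\|a-b\|/(c\sigma)}\,\ell(b,y).
\end{equation}
Put $\mu=\E\theta$ and $T=\|\theta-\mu\|/(c\sigma)$. Since $\ell\leq1$ and $0<m\leq1$, inequality \eqref{eq: shift} implies
\[
\ell(\mu,y^*)-\ell(\theta,y^*)\;\leq\;1-e^{-T}\;\leq\;\min\{1,T\}\;\leq\;T^m .
\]
Now take expectations. We have $\E\,\ell(\mu,y^*)\geq\min\{k/n,1-k/n\}$ because $\ell(\mu,0)+\ell(\mu,1)=1$. By independence, $\E\,\ell(\theta,y^*)=\P(\cI(\bx^*,\hth)\neq y^*)$. By Jensen's inequality, $\E T^m\leq(\E T^M)^{m/M}\leq c^{-m}$. Hence
\[
\P(\cI(\bx^*,\hth)\neq y^*)\geq\min\left\{\frac kn,1-\frac kn\right\}-c^{-m},
\]
which is \eqref{eq: main}. Finally, $m(1+2/M)\geq1$, so $c=(7.5/\eta)^{1+2/M}$ gives $c^{-m}\leq\eta/7.5\leq\eta$.
\end{proof}

The number $7.5$ plays no role in the proof. It can be replaced by any number that is at least $1$, including the refined constant $6.16$ which \citet{izzo2022} give for $M\geq2$. In fact, \eqref{eq: main} shows that $c=1/\eta$ suffices for every $M\geq1$. The rest of this section is supplementary, and its complete proofs are in Appendix~\ref{sec: proofs}.

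\paragraph{How Small Can the Multiplier Be?}
If we apply \eqref{eq: shift} at a different reference point, we obtain the exact answer for $M\geq1$.

\begin{prop} \label{thm: sharp}
In the setting of Theorem~\ref{thm: main}, let $k=n/2$ and $M\geq1$. Then
\[
\P(\cI(\bx^*,\hth)=y^*)\leq1-\tfrac12e^{-1/c},
\]
and equality holds for some algorithm and attacker with $d=1$. Consequently, the smallest $c$ which guarantees $\eta$-MIP for all dimensions, norms and algorithms satisfying the moment bound is
\[
c=\frac{-1}{\log(1-2\eta)}\leq\frac1{2\eta}.
\]
\end{prop}
\begin{proof}[Proof sketch]
Draw one output conditional on $y^*=0$ and another conditional on $y^*=1$, and use their midpoint in place of $\mu$. Equality holds when $\theta=\pm\sigma$ according to the value of $y^*$.
\end{proof}

For example, when $M=2$ and $\eta=0.1$, the original multiplier is $5625$, or about $3795$ with the refined constant. Theorem~\ref{thm: main} permits $c=10$, and the optimal value is about $4.48$.

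\paragraph{Non-Isotropic Noise}
\citet{izzo2022} adapt the noise to the variability of each coordinate by choosing a weighted norm. Their construction carries over with one change, which is the law of the radius.

\begin{cor} \label{thm: non iso}
Let $M\geq1$, let $\sigma_i>0$ satisfy $\E|\theta_i-\E\theta_i|^M\leq\sigma_i^M$, and use the norm $\|x\|=\big(\frac1d\sum_{i=1}^d|x_i/\sigma_i|^M\big)^{1/M}$. Independently draw $Y_1,\ldots,Y_d$, where $Y_i$ has density proportional to $\exp(-|t/\sigma_i|^M)$, and a Gamma variable $r$ with shape $d$ and scale $c\geq1/\eta$. Then $\theta+rY/\|Y\|$ is $\eta$-MIP.
\end{cor}
\begin{proof}[Proof sketch]
Polar coordinates show that the noise has density proportional to $e^{-\|x\|/c}$, and Theorem~\ref{thm: main} applies with $\sigma=1$.
\end{proof}

The Gamma radius is familiar from the $K$-norm mechanism \citep{hardt2010}. The preprint of \citet{izzo2022} instead draws $r$ from a Laplace distribution whose scale does not depend on $d$. That choice produces the required density only when $d=1$, and Appendix~\ref{sec: proofs} shows that it can violate MIP when $d$ is large. This does not affect the statement of their main theorem.

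\section{Discussion}
We showed that moment-calibrated noise guarantees MIP because an attacker errs almost as often on $\theta+X$ as on the uninformative release $\E\theta+X$. The proof is short because it compares densities before averaging over the training set. At that stage they are translates of one another, and the triangle inequality suffices. After averaging they are mixtures, whose ratio is much harder to control.

\paragraph{Limitations}
The norm and the bound $\sigma$ may depend on $\cD$ and $\cA$, but they must be fixed before $\train$ is drawn. Like the original theorem, ours does not cover a noise scale estimated from the realized training set. Proposition~\ref{thm: sharp} is a worst-case statement about one family of noise distributions, and a particular algorithm may need less noise.

\paragraph{Future Work}
The noise in Theorem~\ref{thm: main} has expected norm $dc\sigma$. It would be useful to know, for a given norm, which noise distribution guarantees MIP with the smallest expected norm. An equally short analysis which accounts for estimating $\sigma$ from $\train$ would also be valuable in practice.

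\appendix

\section{Deferred Proofs} \label{sec: proofs}
Nothing in this appendix is used in the proof of Theorem~\ref{thm: main}. We keep the notation $\ell$, $\mu$ and $T$ from that proof.

\begin{proof}[Proof of Proposition~\ref{thm: sharp}]
Let $V_0$ and $V_1$ be independent, with $V_y$ distributed as $\theta$ given $y^*=y$. Put $W=(V_0+V_1)/2$ and $S=\|V_1-V_0\|/(2c\sigma)$. Both $V_0$ and $V_1$ lie at distance $c\sigma S$ from $W$. Since the two labels are equally likely, \eqref{eq: shift} and Jensen's inequality give
\begin{align*}
\P(\cI(\bx^*,\hth)\neq y^*)
&=\tfrac12\,\E\big[\ell(V_0,0)+\ell(V_1,1)\big] \\
&\geq\tfrac12\,\E\big[e^{-S}\big(\ell(W,0)+\ell(W,1)\big)\big]
=\tfrac12\,\E e^{-S}\geq\tfrac12\,e^{-\E S}.
\end{align*}
The stated bound follows because $M\geq1$ implies
\[
\E S\leq\frac{\E\|V_0-\mu\|+\E\|V_1-\mu\|}{2c\sigma}=\E T\leq\frac1c .
\]

For equality, take $d=1$ with the absolute value as the norm, fix $\bx^*$, and let the algorithm return $\theta=(2y^*-1)\sigma$. Then $\E\theta=0$ and $\E|\theta|^M=\sigma^M$, and $X$ is Laplace with scale $c\sigma$. The attacker who guesses $1$ exactly when $\hth>0$ errs with probability $\P(X>\sigma)=\frac12e^{-1/c}$.

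Thus $c$ guarantees $\eta$-MIP in all cases if and only if $1-\frac12e^{-1/c}\leq\frac12+\eta$, that is, $c\geq-1/\log(1-2\eta)$. This threshold is at most $1/(2\eta)$ because $-\log(1-2\eta)\geq2\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{thm: non iso}]
Write $x=su$ with $s>0$ and $\|u\|=1$. In these coordinates, Lebesgue measure is $s^{d-1}\,ds\,\nu(du)$ for a finite measure $\nu$ on the unit sphere of the norm. A random vector with density $g(\|x\|)$ therefore has independent radius and direction. The radius has density proportional to $s^{d-1}g(s)$, and the direction has law proportional to $\nu$, whatever $g$ is.

The density of $Y$ is proportional to $\exp(-d\|x\|^M)$, so $Y/\|Y\|$ has law proportional to $\nu$. The density of $r$ is proportional to $s^{d-1}e^{-s/c}$. Hence $rY/\|Y\|$ has density proportional to $e^{-\|x\|/c}$. Moreover,
\[
\E\|\theta-\E\theta\|^M=\frac1d\sum_{i=1}^d\frac{\E|\theta_i-\E\theta_i|^M}{\sigma_i^M}\leq1 .
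\]
Theorem~\ref{thm: main} with $\sigma=m=1$ now bounds the attacker's advantage by $1/c\leq\eta$.
\end{proof}

\paragraph{Why a Laplace Radius Is Not Enough}
Take $k=n/2$, $M=2$, all $\sigma_i=1$, and $\theta=(2y^*-1)(1,\ldots,1)$ for a fixed target $\bx^*$. The moment conditions of Corollary~\ref{thm: non iso} hold. Let $U=Y/\|Y\|$ and $X=rU$, but draw $r$ from the Laplace distribution with scale $c$, so that $\E r^2=2c^2$. We have $\sum_iU_i^2=d$, and $\E U_iU_j=0$ for $i\neq j$ by sign symmetry. The coordinate average $\bar X=\frac1d\sum_iX_i$ therefore satisfies $\E\bar X^2=2c^2/d$. The attacker who guesses $1$ exactly when $\sum_i(\theta_i+X_i)>0$ errs only if $|\bar X|\geq1$, which has probability at most $2c^2/d$ by Markov's inequality. For any $c$ that does not depend on $d$, this attacker's accuracy tends to $1$ as $d\to\infty$.

\end{document}
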